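\documentclass[12pt]{article}
\usepackage{amsmath, amsthm, amssymb, fullpage, enumitem}
\usepackage[hidelinks]{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\I}{\mathbb{I}}
\newcommand{\Giid}{\Gamma^{\mathrm{iid}}}
\newcommand{\Gind}{\Gamma^{\mathrm{ind}}}
\allowdisplaybreaks

\begin{document}
\title{Project selection with a limited number of documents}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A principal selects one of $N$ projects with the help of a biased agent who can understate profits but cannot overstate them. For two i.i.d.\ projects, Goel and Hann-Caruthers show that evidence about the chosen project is all she needs. We study the worst-case factor of expected profit that she loses when the agent can document at most $k$ of $N$ projects. Mechanisms are deterministic, projects are independent, profits are nonnegative and integrable, and the agent's payoffs are atomless. The two payoffs of a project may be dependent. With one document the factor is $(1+o(1))\ln N$, even for i.i.d.\ projects. For i.i.d.\ projects a second document reduces it to at most $22$, although $N-2$ documents need not give exact optimality. Without identical distributions, the factor is $\Theta(\sqrt{\ln N/\ln\ln N})$ for every fixed $k\ge2$, and a constant factor requires $\Omega(\ln N)$ documents.
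\end{abstract}

\section{Introduction}

Suppose a firm must fund one of $N$ projects, and only a manager with preferences of his own knows how profitable they are. The firm can ask for documents. The manager can withhold favorable evidence but cannot forge it. Each document has to be read, so the firm would like to see only a few. How much profit does this cost?

Goel and Hann-Caruthers \cite{GH} introduce this problem without a limit on evidence. They show that every truthful mechanism lets the agent pick from a \emph{table} of projects that grows with the reported profits. One project, the default, is always on the table. For two i.i.d.\ projects, it is optimal to admit the other project when its profit reaches a cutoff. They point out that such a rule amounts to delegation, since the agent has to document only the project he picks. They conjecture that cutoffs remain optimal for larger $N$.

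In this paper, we determine how far this economy of evidence extends. We compare the best truthful mechanism with the best mechanism in which the agent documents at most $k$ projects of his choice. We consider deterministic mechanisms and independent projects with nonnegative, integrable profits and atomless agent payoffs. As in \cite{GH}, the profit and the agent's payoff from the same project may be dependent. The worst-case ratio of expected profits is as follows.

\begin{center}
\begin{tabular}{l|c|c}
 & $k=1$ & fixed $k\ge2$\\ \hline
i.i.d.\ projects & $(1+o(1))\ln N$ & in $(1,22]$ for $N\ge k+2$\\
independent projects & $(1+o(1))\ln N$ & $\Theta\big(\sqrt{\ln N/\ln\ln N}\big)$
\end{tabular}
\end{center}

First, we consider i.i.d.\ projects, the setting of \cite{GH}. The lower bound for $k=1$ shows that cutoffs do not guarantee even a constant fraction of the optimum, and neither does any other rule that uses one document. A document about the default repairs this. The principal can use one cutoff for all the other projects and lower it as the reported profit of the default rises.

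Next, we let the distributions differ across projects. Now no fixed number of documents guarantees a constant fraction. With $k$ documents the ratio is at least of order $\sqrt{t/\ln t}$, where $t=(\ln N)/k\ge2$. The reason is that admitting a project also admits its more profitable realizations, and these may distract the agent from something better. By demanding many documents, the principal can make the distractions reach the table together, and therefore less often. We prove a matching upper bound for every fixed $k\ge2$.

\subsection{Related literature}

The closest work is \cite{GH}, which builds on the model of partial verification of Green and Laffont \cite{GL}. We use its characterization of truthful mechanisms. For $N>2$, it optimizes within the class of cutoff mechanisms under the uniform distribution and does not compare that class with the optimum. We know of no earlier bounds on the cost of limiting evidence in this model.

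Limits on evidence are a familiar theme in persuasion (Fishman and Hagerty \cite{FH}, Glazer and Rubinstein \cite{GR}, Carroll and Egorov \cite{CE}). They also arise in the project choice model of Armstrong and Vickers \cite{AV}. There, Guo and Shmaya \cite{GS} find that two proposals suffice to minimize worst-case regret, while Gan and Li \cite{GaL} show that a cap of two proposals can hurt a Bayesian principal. In those papers the agent hides the existence of projects, and both payoffs of a proposed project are verified. Here his own payoff is never verified.

Our comparisons follow the literature on approximately optimal delegation. Kleinberg and Kleinberg \cite{KK} obtain constant guarantees for threshold rules when the agent prefers any accepted proposal to the status quo. Khodabakhsh, Pountourakis and Taggart \cite{KPT} study menus without verification and show that a random outside option destroys the constant guarantee of bias thresholds. Our examples in Theorems \ref{thm:one} and \ref{thm:lower} share a device with theirs: more profitable options are proportionally less likely to beat the outside option.

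Several tools come from elsewhere. The upper bound for one document uses the integration argument known from revenue-ordered assortments \cite{BJ}. Thresholds computed from an independent sample appear in prophet inequalities \cite{RWW}. The mechanism in Theorem \ref{thm:lower} adapts Talagrand's random increasing set with a large boundary \cite{Tal}, and the layering in Lemma \ref{lem:layers} is modeled on the proof of Mirsky's theorem \cite{Mir}.

Section 2 gives the model, and Section 3 describes the mechanisms that use $k$ documents. Sections 4 and 5 treat i.i.d.\ and independent projects. Section 6 contains remarks and Section 7 concludes. Three of the proofs are deferred to the appendix.

\section{Model}

A principal must choose one project from $[N]=\{1,\dots,N\}$, where $N\ge2$. Project $i$ has a type $x_i=(p_i,a_i)\in[0,\infty)\times\mathbb R$, consisting of her profit and the agent's payoff. The types are independent, with known laws $F_i$, and only the agent observes them. Throughout, each $a_i$ has an atomless law and $0<\max_i\E[p_i]<\infty$. In particular, the agent almost surely has no ties.

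The principal commits to a deterministic rule and has no transfers. The agent may report any payoffs for himself and any profits $\pi$ with $0\le\pi\le p$ coordinatewise.

\begin{definition}
A \emph{table} is a map $f$ from $[0,\infty)^N$ to the nonempty subsets of $[N]$ such that $p\le p'$ implies $f(p)\subseteq f(p')$. Its value $\Pi(f)$ is the expected profit of the agent's favorite project in $f(p)$.\footnote{Probability spaces are completed. Increasing subsets of $[0,\infty)^r$ are then measurable under every product measure.}
\end{definition}

By \cite[Theorem 1]{GH}, a mechanism is truthful if and only if, for some table $f$, it always selects a favorite of the agent in $f(p)$. The optimal profit is therefore $V^*=\sup_f\Pi(f)$. A member of $f(0)$ is always on the table. We fix one and call it the \emph{default}.

\begin{definition}
In a \emph{mechanism with $k$ documents}, the agent sends an unrestricted message, a set $T\subseteq[N]$ with $|T|\le k$, and a claim $\pi_j\in[0,p_j]$ for each $j\in T$. The principal commits to a map from these submissions to $[N]$.
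\end{definition}

Let $V_k$ be the supremum of expected profit over such mechanisms. We study
\[
\Giid_k(N)=\sup_{F_1=\dots=F_N}\frac{V^*}{V_k}
\qquad\text{and}\qquad
\Gind_k(N)=\sup_{F_1,\dots,F_N}\frac{V^*}{V_k}.
\]

\section{Characterization of mechanisms with $k$ documents}

Write $p^T$ for the vector that agrees with $p$ on $T$ and is zero elsewhere.

\begin{proposition}\label{prop:char}
Mechanisms with $k$ documents implement exactly the tables that satisfy
\begin{equation}\label{eq:k}
f(p)=\bigcup_{|T|\le k}f(p^T)\quad\text{for all }p.
\end{equation}
\end{proposition}

\begin{proof}
Given a mechanism, let $f(p)$ be the set of projects that the agent can obtain at $p$. This is a table, and he obtains his favorite member of it. A submission that documents $T$ is feasible at $p$ if and only if it is feasible at $p^T$, which gives \eqref{eq:k}.

Conversely, suppose $f$ satisfies \eqref{eq:k}. Let the agent name a project $i$ and document a set $T$. Choose $i$ if $i\in f(\pi^T)$, and choose the default otherwise. The projects he can obtain are exactly those in $f(p)$.
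\end{proof}

Our upper bounds use only the following simple tables.

\begin{definition}
A \emph{sliding cutoff} $Y$ with default $d$ specifies, for each $i\ne d$ and $s\ge0$, a possibly empty upper interval $Y_i(s)\subseteq[0,\infty)$ that grows weakly with $s$. Project $i$ is on the table if and only if $p_i\in Y_i(p_d)$. The sliding cutoff is \emph{common} if $Y_i$ does not depend on $i$.
\end{definition}

A sliding cutoff needs two documents, and only one if it does not depend on $s$. Let $V^c$ be the supremum of $\Pi$ over common sliding cutoffs. Then $V^c\le V_2$. Since the principal can always choose a fixed project, $\E[p_i]\le\min\{V_1,V^c\}$ for all $i$.

\subsection{Comparing tables with sliding cutoffs}

Fix a table $f$, label its default $N$, and let $n=N-1$ and $x=(x_1,\dots,x_n)$. We say that $i\le n$ \emph{leads at $s$} if it belongs to $f(p_1,\dots,p_n,s)\setminus\{N\}$ and the agent strictly prefers it to every other member of that set. Let $A_s=A_s(x)$ be the largest agent payoff in the set, or $-\infty$ if the set is empty. Note that $A_s$ is nondecreasing in $s$.

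A \emph{case} is a tuple $z=(i,s,p,a)$ with $i\le n$. It records that the default has profit $s$ and that project $i$ has type $(p,a)$. Let $w(z)$ be the probability, over $x_{-i}$, that $i$ leads at $s$ when $x_i=(p,a)$. Define a finite measure on cases by
\[
\nu(Z)=\sum_{i\le n}\E\big[p_i\,\I\{a_i>a_N\}\,\I\{(i,p_N,p_i,a_i)\in Z\}\big].
\]
By independence, the projects other than the default contribute exactly $\int w\,d\nu$ to $\Pi(f)$. Hence
\begin{equation}\label{eq:account}
\int w\,d\nu\le\Pi(f)\le\E[p_N]+\int w\,d\nu.
\end{equation}

The \emph{rival mass} of a sliding cutoff $Y$ with default $N$ is
\[
\lambda_Y(s,a)=\sum_{j\le n}\P[p_j\in Y_j(s),\ a_j>a].
\]
We say that $Y$ \emph{covers} $(i,s,p,a)$ if $p\in Y_i(s)$ and $\lambda_Y(s,a)\le1/2$.

\begin{lemma}\label{lem:cover}
The cases covered by $Y$ have $\nu$-measure at most $2\Pi(Y)$.
\end{lemma}

\begin{proof}
In a covered case, project $i$ leads under $Y$ with probability at least $1/2$, by the union bound. Apply the first inequality of \eqref{eq:account} to $Y$.
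\end{proof}

For $c\ge0$ and $a\in[-\infty,\infty)$, let
\[
M(c,a)=\sum_{j\le n}\P[p_j\ge c,\ a_j>a],
\qquad
\gamma(a)=\sup\{c\ge0:M(c,a)\ge1/6\},
\]
with $\sup\emptyset=0$. The function $M$ is left-continuous in $c$ and continuous in $a$, and $\gamma$ is finite and nonincreasing. Taking limits in $c$ gives
\begin{equation}\label{eq:frontier}
\sum_{j\le n}\P[p_j>\gamma(a),\ a_j>a]\le\frac16,
\qquad
M(\gamma(a),a)\ge\frac16\ \text{ if }\gamma(a)>0.
\end{equation}
We call a case \emph{rare} if $p>\gamma(a)$. The next lemma deals with the cases that are not rare.

\begin{lemma}\label{lem:common}
For every table and every $R\ge1$, we have $\int_{\{p\le R\gamma(a)\}}w\,d\nu\le7RV^c$.
\end{lemma}

\begin{proof}
The integral is at most $R\,\E[\gamma(A_{p_N})\I\{A_{p_N}>a_N\}]$. Let $x'$ be an independent copy of $x$. For each realization of $x'$, the sets $[\gamma(A_s(x')),\infty)$ define a common sliding cutoff.

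Condition on $x'$ and $x_N$, put $b=A_{p_N}(x')$, and suppose $b>a_N$ and $\gamma(b)>0$. By \eqref{eq:frontier} and independence, with probability at least $1-e^{-1/6}\ge1/7$ some $j\le n$ has $p_j\ge\gamma(b)$ and $a_j>b$. The agent then passes over the default, so the profit is at least $\gamma(b)$. Averaging gives $V^c\ge\frac17\E[\gamma(A_{p_N})\I\{A_{p_N}>a_N\}]$.
\end{proof}

\section{Identically distributed projects}

\subsection{One document}

Every cutoff mechanism of \cite{GH} can be run with one document. Our first result gives the asymptotic cost of this restriction, including the leading constant.

\begin{theorem}\label{thm:one}
As $N\to\infty$,
\[
\ln N-4\ln\ln N-O(1)\le\Giid_1(N)\le\Gind_1(N)\le\ln N+5.
\]
\end{theorem}

In the example, most projects have negligible profit, and that profit reveals the agent's payoff. A few have a large profit $p$ and beat the default with probability about $1/p$. Any fixed cutoff then earns at most about $1$. If the agent also documents the default, the principal learns how much he likes it, and she can demand nearly the highest profit that he is willing to deliver. This earns about $\ln N$. The proof, which covers all mechanisms with one document, is in the appendix.

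\subsection{Two documents}

The example suggests that the default is the main thing worth documenting besides the chosen project. For i.i.d.\ projects this is true up to a constant factor.

\begin{theorem}\label{thm:two}
For i.i.d.\ projects, $V^*\le22V^c$. In particular, $\Giid_2(N)\le22$ for every $N$.
\end{theorem}

\begin{proof}
Fix a table $f$ with default $N$, and let $x'$ be an independent copy of $x$. For each realization of $x'$, define $n+1$ common sliding cutoffs by
\[
Y(s)=\big(\gamma(A_s(x')),\infty\big),
\qquad
U^i(s)=\{t\ge0:i\in f(t,p'_{-i},s)\}\quad(i\le n).
\]
Thus $U^i$ applies to every project the standard that $f$ sets for project $i$ in the sample. Whether a common sliding cutoff covers a case depends only on $(s,p,a)$. We claim that whenever $p>\gamma(a)$,
\begin{equation}\label{eq:claim}
\frac1n\sum_{i\le n}w(i,s,p,a)\le\frac1n\sum_{i\le n}\P[U^i\text{ covers }(s,p,a)]+6\,\P[Y\text{ covers }(s,p,a)].
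\end{equation}

Let $L_i$ be the event, determined by $x'_{-i}$, that $i$ leads at $s$ in the sample when its type is replaced by $(p,a)$. It has probability $w(i,s,p,a)$ and implies $p\in U^i(s)$. If $M(0,a)<1/2$, then $U^i$ covers the case on $L_i$, and \eqref{eq:claim} follows.

Otherwise, let $c$ be the largest number with $M(c,a)\ge1/2$. Any upper interval contained in $(c,\infty)$ has rival mass at most $1/2$ at $a$. Choose $b>a$ with $M(c,b)=1/6$. Then $c\le\gamma(b)\le\gamma(a)<p$. By \eqref{eq:frontier}, the rectangle $Q=[c,p]\times(a,b]$ satisfies
\[
nF_1(Q)\ge M(c,a)-M(c,b)-n\,\P[p_1>p,\ a_1>a]\ge\tfrac12-\tfrac16-\tfrac16=\tfrac16.
\]

Let $H_i=L_i\cap\{c\in U^i(s)\}$, which is also determined by $x'_{-i}$. On $L_i\setminus H_i$ we have $p\in U^i(s)\subseteq(c,\infty)$, so $U^i$ covers the case.

Now suppose that $H_i$ occurs and $x'_i\in Q$. Project $i$ is on the table in the sample, because $p'_i\ge c$. Since $p_i'\le p$, its competitors are among those it faces with type $(p,a)$. Since $a'_i>a$, it leads. The events $H_i\cap\{x'_i\in Q\}$ are therefore disjoint. On each of them $A_s(x')\in(a,b]$, so $c\le\gamma(A_s(x'))<p$ and $Y$ covers the case. Consequently
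\[
\P[Y\text{ covers }(s,p,a)]\ge F_1(Q)\sum_i\P[H_i]\ge\frac1{6n}\sum_i\P[H_i].
\]
This proves \eqref{eq:claim}.

The measure $\nu$ is symmetric in $i$. Integrating \eqref{eq:claim} and applying Lemma \ref{lem:cover} shows that rare cases contribute at most $2V^c+12V^c$ to $\int w\,d\nu$. The other cases contribute at most $7V^c$ by Lemma \ref{lem:common}. Since $\E[p_N]\le V^c$, the result follows from \eqref{eq:account}.
\end{proof}

\subsection{$N-2$ documents}

The constant in Theorem \ref{thm:two} cannot be reduced to $1$, even if the agent may document nearly every project.

\begin{theorem}\label{thm:exact}
For every $N\ge3$ there are i.i.d.\ projects, with four possible profit values, for which $V_{N-2}<V_{N-1}$.
\end{theorem}

In the example, the principal wants to admit projects of one kind, which we call gems. Monotonicity then forces her to admit slightly more profitable decoys, which can displace a very valuable default. She limits the damage by admitting a project only when all the other non-default projects are at least as profitable as decoys. Checking this takes $N-1$ documents. The proof is in the appendix.

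\section{Independent projects}

\subsection{$k$ documents}

When the distributions differ, the gain from making decoys appear together can be unbounded.

\begin{theorem}\label{thm:lower}
Let $k\ge1$ and $g\ge8$ be integers, and let $N\ge(2g)^{2g^2k}$. There are independent projects for which
\[
V_k\le14\qquad\text{and}\qquad V_{gk}\ge2^{-16}g.
\]
Consequently, there is an absolute constant $c>0$ such that $\Gind_k(N)\ge c\sqrt{t/\ln t}$ whenever $t=(\ln N)/k\ge2$. In particular, $\Gind_k(N)=O(1)$ requires $k=\Omega(\ln N)$.
\end{theorem}

\begin{proof}
Put
\[
m=g^2k,\qquad\ell=gk,\qquad v_j=(2g)^j,\qquad n_0=2kv_m,\qquad q=k/n_0.
\]
There are $m$ levels with $n_0$ projects each, and $j(i)$ denotes the level of project $i$. A project of level $j$ has the following law.
\begin{center}
\begin{tabular}{l|c|c|c}
kind & probability & profit & agent's payoff is uniform on\\ \hline
decoy & $q$ & $2v_j$ & $[1/v_j,\,2/v_j]$\\
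gem & $q/\ell$ & $v_j$ & $[g/v_j,\,2g/v_j]$\\
junk & $1-q-q/\ell$ & $0$ & $[0,1]$
\end{tabular}
\end{center}
The remaining projects are always junk. There is at least one of them, because $mn_0<(2g)^{2m}$. The expected numbers of decoys and gems are $\ell^2$ and $\ell$. The agent almost surely prefers a decoy to every gem of a higher level, because $2g/v_{j+1}=1/v_j$.

If the default is junk, its payoff to the agent is uniform and independent of the table. A leader of type $(p,a)$ then yields expected profit $pa$. This is at most $4$ for a decoy, and it lies in $[g,2g]$ for a gem. So we need to estimate the probability that a gem leads.

\medskip\noindent\emph{Step 1: with $k$ documents, a gem leads with probability at most $4/g$.}
Take a table satisfying \eqref{eq:k}, with any default $d$. The event that $d$ is not junk has probability at most $2q=1/v_m$, so it contributes at most $2$ to the profit. For the rest of this step we condition on $d$ being junk. Sums run over the projects $i\ne d$ that belong to a level.

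Let $j^*$ be the lowest level with a decoy on the table, with $j^*=\infty$ if there is none. If $j^*<\infty$, use a fixed rule to select one such decoy of level $j^*$ and at most $k$ projects whose documents put it on the table. Let $T$ consist of this decoy and these projects. If $j^*=\infty$, let $T=\emptyset$. Then $|T|\le k+1$.

Turning a decoy outside $T$ into a gem or into junk leaves $j^*$ unchanged. Indeed, the selected decoy stays on the table, and by monotonicity no new decoy enters.

Let $D_i$ be the event, determined by the other projects, that if $i$ were a gem then it would be on the table and $j^*\ge j(i)$ would hold. Up to a null event, $i$ can lead as a gem only on $D_i$. Hence
\[
\P[\text{a gem leads}]\le\frac q\ell\sum_i\P[D_i]=\frac1\ell\sum_i\P[D_i,\ i\text{ is a decoy}].
\]
Suppose that $D_i$ occurs, that $i$ is a decoy, and that $i\notin T$. By monotonicity $i$ is on the table, so $j^*\le j(i)$. Turning $i$ into a gem leaves $j^*$ unchanged, so $j^*=j(i)$. This equality also survives turning $i$ into junk. Junk has probability at least $1/2$, and therefore
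\[
\sum_i\P[D_i,\ i\text{ is a decoy}]
\le\E|T|+2q\sum_i\P[i\text{ is junk},\ j^*=j(i)]
\le k+1+2qn_0\le4k.
\]
Thus a gem leads with probability at most $4/g$, and $V_k\le2+4+2g\cdot4/g=14$.

\medskip\noindent\emph{Step 2: with $\ell$ documents, a gem can lead with probability at least $2^{-16}$.}
Use a default that is always junk. Put $K=\ell^2+2\ell$ and $\tau=1/\big(4\binom K\ell\big)$. Form a random family $\mathcal H$ by including each $\ell$-element set of the $mn_0$ projects independently with probability $\tau$. Put $i$ on the table if $p_i\ge v_{j(i)}$ and some $T\in\mathcal H$ containing $i$ has $p_h\ge2v_{j(h)}$ for all $h\in T\setminus\{i\}$. For each $\mathcal H$, this table can be run with $\ell$ documents.

Condition on $i$ being a gem, and let $S$ be the set of decoys. Then
\[
\E(|S|-\ell^2)^2=(\ell^2-q)(1-q)+q^2\le\ell^2.
\]
By the inequalities of Chebyshev and Markov, with probability at least $1/4$ we have $K-4\ell\le|S|\le K$ and there are at most $2\ell$ other gems. Fix such a profile, so that only $\mathcal H$ is random. We will use
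\[
\binom K{\ell-1}\Big/\binom K\ell=\frac{\ell}{\ell^2+\ell+1}\in\Big[\frac1{2\ell},\frac1\ell\Big].
\]

A set that admits a project other than $i$ consists either of $\ell$ decoys or of another gem and $\ell-1$ decoys. There are at most $\binom K\ell+2\ell\binom K{\ell-1}\le3\binom K\ell$ such sets. With probability at least $1/4$, none of them is in $\mathcal H$.

The sets that admit $i$ are different from these, so they are included independently of them. Their number is
\[
\binom{|S|}{\ell-1}\ge\Big(1-\frac4\ell\Big)^{\ell}\binom K{\ell-1}\ge2^{-8}\binom K{\ell-1}.
\]
Thus $y=\tau\binom{|S|}{\ell-1}$ lies in $[2^{-11}/\ell,1]$, and $i$ is admitted with probability at least $1-e^{-y}\ge y/2$.

Altogether, a given gem is the only non-default project on the table with probability at least $2^{-16}/\ell$. The expected number of gems is $\ell$, so the profit averaged over $\mathcal H$ is at least $2^{-16}g$. Some fixed $\mathcal H$ does at least as well.

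\medskip
For the consequence, take $g=\lfloor\sqrt{t/\ln t}\rfloor$. When $t$ exceeds an absolute constant, $g\ge8$ and $2g^2\ln(2g)\le t$, so the construction applies. For smaller $t\ge2$, use $\Gind_k(N)\ge1$.
\end{proof}

\subsection{Two documents}

For fixed $k\ge2$, no example does better than this one by more than a constant factor.

\begin{theorem}\label{thm:upper}
There is an absolute constant $C$ such that $\Gind_2(N)\le C\sqrt{\ln N/\ln\ln N}$ for all $N\ge3$. Hence, for every fixed $k\ge2$,
\[
\Gind_k(N)=\Theta\big(\sqrt{\ln N/\ln\ln N}\big).
\]
\end{theorem}

The main step is the following lemma.

\begin{lemma}\label{lem:layers}
Let $0<\varepsilon\le1$, and let $u\ge0$ satisfy $\P[p_i>u]\le\varepsilon/3$ for all $i\le n$. Suppose a table with default $N$ never admits a project $i\le n$ with $p_i\le u$. Then the rare cases with $w\ge\varepsilon$ can be covered by at most $868/\varepsilon^2$ sliding cutoffs.
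\end{lemma}

The proof removes the cases in layers, each covered by one sliding cutoff. If there are many layers, we find $h$ nested events and $h$ disjoint sets of types, with $h$ large, such that each set raises the probability of its event by an amount of order $\varepsilon$. A maximal inequality bounds the total effect by $O(\sqrt h)$, which forces $h=O(1/\varepsilon^2)$. The details are in the appendix.

\begin{proof}[Proof of Theorem \ref{thm:upper}]
Write $V=V_2$ and $R=3\sqrt{\ln N/\ln\ln N}\ge3$. Given a table $f$ with default $N$, remove every $i\le n$ from it whenever $p_i\le RV$. The result is again a table, and we let $w$ refer to this new table. A non-default project with profit above $RV$ that was chosen before is still chosen. Hence
\[
\Pi(f)\le V+RV+\int w\,d\nu.
\]
By Lemma \ref{lem:common}, the cases with $p\le R\gamma(a)$ contribute at most $7RV$ to the integral. It remains to consider $Z=\{p>R\max\{V,\gamma(a)\}\}$. All cases in $Z$ are rare.

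Let $J=\lceil\ln(2N)/\ln R\rceil$. We check that the constant cutoffs $[R^jV,\infty)$, for $1\le j\le J$, cover $Z$. If $R^jV\le p<R^{j+1}V$ with $1\le j<J$, then $\gamma(a)<R^jV$, and cutoff $j$ covers the case by \eqref{eq:frontier}. If $p\ge R^JV$, then cutoff $J$ covers it, because its rival mass is at most $n/R^J\le1/2$ by Markov's inequality. Lemma \ref{lem:cover} gives $\nu(Z)\le2JV$.

Markov's inequality also gives $\P[p_i>RV]\le1/R$. So for $\varepsilon\ge3/R$, Lemmas \ref{lem:cover} and \ref{lem:layers} yield $\nu(Z\cap\{w\ge\varepsilon\})\le1736V/\varepsilon^2$. Therefore
\[
\int_Zw\,d\nu=\int_0^1\nu(Z\cap\{w\ge\varepsilon\})\,d\varepsilon\le\frac{6JV}{R}+579RV.
\]
Since $J=O(R^2)$, we obtain $\Pi(f)=O(RV)$. The last assertion follows from $V_k\ge V_2$ and Theorem \ref{thm:lower}.
\end{proof}

\section{Remarks}

\begin{enumerate}[leftmargin=*]
\item \textbf{Delegation with a sliding cutoff.} The mechanisms in Theorems \ref{thm:two} and \ref{thm:upper} are still forms of delegation. The agent either keeps the default or documents both it and a replacement. A more profitable default makes a replacement weakly \emph{easier} to approve. The opposite rule would lead him to understate the default.

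\item \textbf{The role of identical distributions.} The proof of Theorem \ref{thm:two} takes the standard that a table sets for one project and applies it to all the others. In Theorem \ref{thm:lower} each level needs its own standard. That theorem shows that the use of symmetry cannot be avoided.

\item \textbf{What remains open.} We have not optimized the constants. For independent projects our bounds match for each fixed $k$, but we do not determine the ratio when $k$ grows with $N$. In particular, we do not know whether $O(\ln N)$ documents suffice for a constant factor. Our examples use dependence between $p_i$ and $a_i$, so they do not address the conjecture of \cite{GH} when these two payoffs are independent. We also do not treat lotteries over projects or the probability of selecting the best project.
\end{enumerate}

\section{Conclusion}

We have measured the cost of limited evidence for deterministic project selection with nonnegative profits. One document, which is optimal for two i.i.d.\ projects, loses a factor asymptotic to $\ln N$ in the worst case. For i.i.d.\ projects, adding a document about the default restores a constant guarantee. For independent projects, the same addition reduces the worst-case factor to order $\sqrt{\ln N/\ln\ln N}$, and no fixed number of documents improves this order.

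\appendix

\section{Proofs for Section 4 (Identically distributed projects)}

\begin{proof}[Proof of Theorem \ref{thm:one}]
\emph{Upper bound.} Let the projects be independent, put $V=V_1$, and fix a table with default $N$. Let $X=\max\{p_i:i\le n,\ a_i>a_N\}$, with $\max\emptyset=0$. The constant cutoff $[c,\infty)$ earns at least $c$ whenever $X\ge c$, so $\P[X\ge c]\le V/c$. Non-default choices with profit below $2NV$ therefore contribute at most
\[
\E\min\{X,2NV\}\le V+\int_V^{2NV}\frac Vc\,dc=V(1+\ln(2N)).
\]
By Markov's inequality, the constant cutoff $[2NV,\infty)$ covers all cases with $p\ge2NV$. By Lemma \ref{lem:cover}, these contribute at most $2V$. The default contributes at most $V$, and the total is at most $(\ln N+5)V$.

\medskip\noindent\emph{Lower bound.} Put $L=\ln N$, $\delta=L^3/N$ and $\alpha=L^4/N$. Take $N$ large enough that $L\ge1$, $\delta\le1/6$ and $\alpha<1/4$. Each project is drawn as follows.
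\begin{itemize}
\item With probability $1-\delta$ it is \emph{ordinary}: $a$ is uniform on $[0,1]$ and $p=a/L$.
\item With probability $\delta$ it is \emph{special}: $a$ has density proportional to $1/a$ on $[\alpha,1/2]$ and $p=1/a$.
\end{itemize}
Note that $\delta/\alpha=1/L$ and that $\P[a_i<a]\le a+\delta$ for $a\ge0$.

Consider a table with one document and default $N$. By Proposition \ref{prop:char}, it has the form $\{N\}\cup S\cup T$, where
\[
S=f(p^{\{N\}})\setminus\{N\},\qquad T=\bigcup_{j\le n}f(p^{\{j\}})\setminus\{N\}.
\]
Ordinary choices contribute at most $1/L$ to the profit, and a special default contributes at most $\delta/\alpha=1/L$. Any other choice is special and is the agent's favorite in $T$ or in $S$.

The favorite in $T$ is independent of $x_N$. If it is special with payoff $a$, it beats the default with probability at most $a+\delta$. Its contribution is thus at most $(a+\delta)/a\le1+1/L$.

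Given $p_N$, the set $S$ is fixed, say of size $r$. A special project beats any given other project with probability at most $1/2+\delta\le2/3$. A special favorite in $S$ therefore contributes at most $r(\delta/\alpha)(2/3)^{r-1}\le2/L$. In total, $V_1\le1+5/L$.

Now use the common sliding cutoff that admits $i$ when $p_i\ge2$ and $(L+1)p_ip_N\ge1$. Suppose the default is ordinary with $a_N=u\in[\alpha,1/4]$. The admitted projects are the special ones with $a_i\le(1+1/L)u$. Each $i\le n$ is admitted and preferred to the default with probability
\[
\delta\,\frac{\ln(1+1/L)}{\ln(1/(2\alpha))}\ge\frac{\delta}{2L^2}=\frac L{2N}.
\]
With probability at least $1-e^{-L/4}$ some project has both properties, and then the profit is at least $L/((L+1)u)$. Integrating over $u$,
\[
V_2\ge(1-\delta)(1-e^{-L/4})\frac L{L+1}\ln\frac1{4\alpha}=L-4\ln L-O(1).
\]
Dividing by $1+5/L$ gives the result.
\end{proof}

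\begin{proof}[Proof of Theorem \ref{thm:exact}]
Let $n=N-1$ and $\beta=n-1/2$. For small $\delta>0$, use the following law.
\begin{center}
\begin{tabular}{l|c|c|c}
kind & probability & profit & agent's payoff is uniform on\\ \hline
jackpot & $\delta^2$ & $\beta/\delta$ & $[0,1]$\\
decoy & $(1-\delta-\delta^2)/2$ & $1+\delta$ & $[1,2]$\\
gem & $\delta$ & $1$ & $[3,4]$\\
junk & $(1-\delta-\delta^2)/2$ & $0$ & $[2,3]$
\end{tabular}
\end{center}
For a table $f$ with default $N$, let $\Delta(f)=\Pi(f)-\E[p_N]$. The constants in $O(\cdot)$ below depend only on $N$.

Let $\mathcal U$ be the family of sets $S\subseteq[n]$ with the following property: if the default is a jackpot, the members of $S$ are decoys, and the other projects are junk, then some non-default project is on the table. From now on let $S$ be a uniformly random subset of $[n]$.

The chosen project is more profitable than the default only when a gem replaces a junk default, and the gain is then $1$. If gem $i$ is on the table, it stays there when it becomes a decoy and the default becomes a jackpot. The expected gain is therefore at most
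\[
\frac\delta2\sum_{i\le n}\P[S\cup\{i\}\in\mathcal U]+O(\delta^2)=\delta\,\E\big[|S|\,\I\{S\in\mathcal U\}\big]+O(\delta^2).
\]
A jackpot default is displaced by any decoy or junk on the table. The expected loss is thus at least $\beta\delta\,\P[S\in\mathcal U]-O(\delta^2)$. Hence
\[
\Delta(f)\le\delta\,\E\big[(|S|-\beta)\,\I\{S\in\mathcal U\}\big]+O(\delta^2).
\]
The only set with $|S|-\beta>0$ is $[n]$, where the value is $1/2$. Suppose $f$ uses at most $n-1$ documents and $[n]\in\mathcal U$. The documents that establish this omit some $j\le n$. So $[n]\setminus\{j\}\in\mathcal U$, and this set has value $-1/2$. It follows that $\Delta(f)\le O(\delta^2)$, uniformly over tables with $N-2$ documents.

Now admit $i\le n$ when $p_i\ge1$ and $p_j\ge1+\delta$ for all $j\in[n]\setminus\{i\}$. This takes $n$ documents. The expected gain is $n\delta2^{-n}+O(\delta^2)$. The loss from displacing a jackpot is $\beta\delta2^{-n}+O(\delta^2)$. The only other loss occurs when a gem replaces a decoy, and it is $O(\delta^2)$. So $\Delta=\delta2^{-n-1}+O(\delta^2)$, which proves the theorem for small $\delta$.
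\end{proof}

\section{Proofs for Section 5 (Independent projects)}

\begin{proof}[Proof of Lemma \ref{lem:layers}]
Let $Z_0$ be the set of rare cases with $w\ge\varepsilon$. Given $Z_t$, define a sliding cutoff $Y^t$ by
\[
Y^t_j(s)=\{p:\text{ some }(j,s',p',a')\in Z_t\text{ has }s'\le s\text{ and }p'\le p\}.
\]
We call such a case a \emph{witness} for $p\in Y^t_j(s)$. Let $Z_{t+1}$ consist of the cases in $Z_t$ that $Y^t$ does not cover. Every case in $Z_t$ is its own witness, so each $(i,s,p,a)\in Z_{t+1}$ has $\lambda_{Y^t}(s,a)>1/2$. It suffices to show that $Z_r\ne\emptyset$ implies $r\le867/\varepsilon^2$.

For $z=(i,s,p,a)$, put $E(z)=\{A_s>a\}$ and $\rho(z)=\P[E(z)]$. We say that $z'=(i',s',p',a')$ \emph{follows} $z$ if $s'\le s$ and $a'>a$. In that case $E(z')\subseteq E(z)$.

\medskip\noindent\emph{Step 1: moving down one layer.}
We claim that every $z=(i,s,p,a)\in Z_{t+1}$ is followed by some $z'=(i',s',p',a')\in Z_t$ for which one of the following holds.
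\begin{enumerate}[label=(\roman*)]
\item $\rho(z')\le\rho(z)-\varepsilon/3$.
\item There are sets $Q_j\subseteq[0,\infty)\times(a,a']$, for $j\le n$, with $\sum_jF_j(Q_j)=1/6$ and
\[
\P[E(z)\mid x_j=y]\ge\rho(z)+\varepsilon/3\quad\text{for all }j\le n\text{ and }y\in Q_j.
\]
\end{enumerate}
Suppose that no case in $Z_t$ that follows $z$ satisfies (i). We establish (ii).

The rival mass $\lambda_{Y^t}(s,a)$ exceeds $1/2$. By \eqref{eq:frontier}, more than $1/3$ of this mass, in absolute terms, comes from profits at most $\gamma(a)$. Since the agent's payoffs are atomless, we can choose $b>a$ so that the sets
\[
Q_j=\big(Y_j^t(s)\cap[0,\gamma(a)]\big)\times(a,b]
\]
have total mass $1/6$. Then $\lambda_{Y^t}(s,b)>1/6$. By \eqref{eq:frontier} applied at $b$, some $Y_j^t(s)$ contains a point that is at most $\gamma(b)$. Let $z'$ be a witness for it. Since $z'$ is rare, $\gamma(a')<p'\le\gamma(b)$, and so $a'>b$. Thus $z'$ follows $z$, and the sets $Q_j$ lie in the required strip.

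Fix $j$ and $y=(\tilde p,\tilde a)\in Q_j$, and let $z''=(j,s'',p'',a'')\in Z_t$ be a witness for $\tilde p\in Y^t_j(s)$. We have $\gamma(a'')<p''\le\tilde p\le\gamma(a)$, so $a''>a$ and $z''$ follows $z$. Since (i) fails,
\begin{equation}\label{eq:a}
\rho(z'')>\rho(z)-\varepsilon/3.
\end{equation}
Consider the table when the default has profit $s''$ and $x_j=(p'',a'')$. Let $H$ be the event that $j$ leads. Let $B$ be the event that some other non-default project on this table has agent payoff above $a''$. These events are disjoint and depend only on $x_{-j}$, and $\P[H]\ge\varepsilon$.

Now raise the default's profit to $s$ and set $x_j=y$. The table can only grow. On $H$ it contains $j$, whose payoff is $\tilde a>a$. On $B$ it contains another non-default project with payoff above $a''>a$. Hence
\begin{equation}\label{eq:b}
\P[E(z)\mid x_j=y]\ge\P[B]+\varepsilon.
\end{equation}
Finally, $w(z'')>0$ implies $p''>u$. If $p_j\le u$, then $j$ is off the table, and the table at $s''$ is contained in the one that defines $B$. So $E(z'')\subseteq B\cup\{p_j>u\}$, and
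\begin{equation}\label{eq:c}
\rho(z'')\le\P[B]+\varepsilon/3.
\end{equation}
Together, \eqref{eq:a}, \eqref{eq:b} and \eqref{eq:c} give (ii).

\medskip\noindent\emph{Step 2: counting the moves.}
Start from a case in $Z_r$ and apply Step 1 a total of $r$ times. Along this path the events $E(z)$ shrink and the agent's payoffs increase. There are therefore at most $3/\varepsilon$ moves of type (i).

Number the other moves $v=1,\dots,h$. Let $E_1\supseteq\dots\supseteq E_h$ be the events of the cases from which they start, and let $Q_j^v$ be their sets. For each $j$, the sets $Q_j^1,\dots,Q_j^h$ are disjoint, since they lie in disjoint strips. Put $X_v=|\{j\le n:x_j\in Q_j^v\}|$. By (ii),
\[
\E\big[(X_v-\tfrac16)\I_{E_v}\big]=\sum_j\int_{Q_j^v}\big(\P[E_v\mid x_j=y]-\P[E_v]\big)\,dF_j(y)\ge\frac\varepsilon{18}.
\]
The events are nested, so $\sum_v(X_v-\frac16)\I_{E_v}$ is always an initial partial sum of the sequence $X_v-\frac16$. Thus
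\begin{equation}\label{eq:max}
\frac{h\varepsilon}{18}\le\E\max_{0\le l\le h}\sum_{v\le l}(X_v-\tfrac16).
\end{equation}

We bound the right side by a standard Poissonization argument. For each $j$, extend $x_j^1=x_j$ to an i.i.d.\ sequence $x_j^1,x_j^2,\dots$, and draw a Poisson variable $\kappa_j$ with mean $1$, all independently. Let $\tilde X_v$ count the pairs $(j,l)$ with $1\le l\le\kappa_j$ and $x_j^l\in Q_j^v$. By disjointness, the $\tilde X_v$ are independent Poisson variables with mean $1/6$. Since $\P[\kappa_j\ge1]=1-e^{-1}$ and $\E(\kappa_j-1)_+=e^{-1}$,
\[
\E[\tilde X_v-\tfrac16\mid x]=(1-e^{-1})(X_v-\tfrac16).
\]
By Jensen's inequality and Doob's $L^2$ maximal inequality, the right side of \eqref{eq:max} is at most
\[
\frac1{1-e^{-1}}\,\E\max_{0\le l\le h}\sum_{v\le l}(\tilde X_v-\tfrac16)\le\frac{2\sqrt{h/6}}{1-e^{-1}}\le4\sqrt{h/6}.
\]
Hence $h\le864/\varepsilon^2$, and $r\le h+3/\varepsilon\le867/\varepsilon^2$.
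\end{proof}

\end{document}
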